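# Cost versus Multiplicity in Implicit Column-Restricted Covering Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A *column-restricted covering integer program (CCIP)* asks for a cheapest integer vector $0\le x\le d$ with $Ax\ge b$. The nonzero entries within each of the $n$ columns of $A$ are equal, and no entry exceeds a demand. A solution is *$\mu$-relaxed* if it obeys $x\le\mu d$ in place of $x\le d$. Kolliopoulos obtained $O(1)$-relaxed solutions through a reduction to $(0,1)$ programs that loses a constant factor in cost. He asked what can be done when $A$ is implicit, as in network design.

We show that no comparable reduction exists if the $(0,1)$ subroutine accepts only multiples of the given demands. We construct cut-covering programs whose unit-capacity versions of this kind have integrality gap at most 2. Consider any randomized algorithm that finds $\mu$-relaxed solutions using polynomially many calls to a separation oracle and to an exact solver for these versions. For $\mu$ up to order $n/\log^2n$, its worst-case cost is $\Omega(n/(\mu\log^2 n))$ times the *integral* optimum. One call achieves $O(1+n/\mu)$ for every integer $\mu\ge2$. For succinctly described instances, without oracles, the product of the cost ratio and $\mu$ cannot be kept below $n^{1-\varepsilon}$ unless NP = RP. Our requirement functions are not weakly supermodular, so the lower bounds do not apply to the generalized Steiner network problem.

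**Keywords:** covering integer programs, multiplicity constraints, network design, hardness of approximation.

## 1 Introduction

In a *column-restricted covering integer program* we buy copies of objects, each of which supplies the same amount to every demand it serves. We use the normalization of Kolliopoulos [12].

**Definition 1.1** *Let $P\in\{0,1\}^{m\times n}$, $\rho\in(0,1]^n$, $b\in[1,\infty)^m$, $c\in[0,1]^n$ and $d\in\{1,2,\dots\}^n$, and put $A_{ij}=P_{ij}\rho_j$. The CCIP $\mathcal P=(A,b,c,d)$ is to minimize $c^Tx$ over integer vectors with $Ax\ge b$ and $0\le x\le d$. A $\mu$-relaxed solution is an integer vector with $Ax\ge b$ and $0\le x\le\mu d$.*

We write OPT for the optimum of $\mathcal P$ and $y_*$ for the optimum of its linear relaxation.

The main example with an implicit matrix is capacitated network design. Given a graph with edge costs $c_e$, capacities $u_e$ and a requirement function $f$, the program is

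$$\min\Big\{\sum_e c_ex_e\ :\ \sum_{e\in\delta(S)}u_ex_e\ge f(S)\ \ \forall S\subseteq V,\quad x\in\{0,1\}^E\Big\}.\tag{1}$$

If every positive requirement is at least the largest capacity, then (1) scales to a CCIP with $n=|E|$.

With exponentially many rows, an arbitrary demand vector cannot even be written down. What is typically available is an algorithm for the same problem with unit capacities.

**Definition 1.2** *A unit-capacity version of $\mathcal P$ is an integer program*
$$\min\{c'^Tz:\ Pz\ge\lceil hb\rceil,\ 0\le z\le d'\},$$
*where $h$ is a positive integer, $c'\ge0$, and $d'$ is a nonnegative integer vector. We say that $\mathcal P$ has unit gap at most $\gamma$ if every feasible unit-capacity version has an integral solution of cost at most $\gamma$ times its fractional optimum.*

For instance, the generalized Steiner network problem has unit gap at most 2 by the theorem of Jain [11]. We investigate how much a constant unit gap is worth for the capacitated problem.

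**Previous work.** Suppose that the $(0,1)$ programs on submatrices of $P$ can be rounded within a factor $\gamma$ for *every* demand vector. The grouping-and-scaling algorithm of [12] then gives a 12-relaxed solution of cost $O(\gamma y_*)$. Chakrabarty, Grant and Könemann [4] obtained a 10-relaxed solution of cost at most $10\gamma y_*$. Kolliopoulos and Young [13] gave logarithmic approximations for all explicit covering programs.

The main open question of [12] concerns implicit matrices. That paper proposes using a unit-capacity algorithm as a subroutine, in the hope of an $O(1)$-relaxed solution of polylogarithmic cost ratio for network design. It also observes that its own subproblems do not have the form required by the known algorithms.

For capacitated Steiner networks, guarantees of $O(|E|)$ appear in [8, 2]. Chakrabarty, Chekuri, Khanna and Korula [3] gave a logarithmic approximation when multiplicities are unlimited. They also found a linear integrality gap for a single pair that survives the knapsack-cover inequalities.

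The closest hardness results concern a single pair as well, where the unit-capacity versions are minimum-cost flow problems. Assuming that NP has no quasi-polynomial algorithms, a factor $2^{\log^{1-\varepsilon}n}$ is impossible in directed graphs [7, 3] and in undirected graphs [5]. These bounds are subpolynomial and are stated for 1-relaxed solutions. We know of no earlier near-linear bound against OPT for a class with constant unit gap.

**Our results.** We determine, up to a factor $O(\log^2n)$, what can be achieved from a constant unit gap with polynomially many oracle calls.

On the positive side, for every integer $\mu\ge2$, one call to a unit-capacity solver yields a $\mu$-relaxed solution of cost $O(\gamma(1+n/\mu))y_*$ (Theorem 3.1).

Our main result is that this simple algorithm is nearly optimal, even when measured against OPT. Suppose an algorithm makes $q\ge n$ calls to a separation oracle and to an exact unit-capacity solver. Then its cost ratio is at least $n/(100\mu\log^2q)$, whenever this quantity is at least 1 (Theorem 4.1). The algorithm may be randomized and may compute without limit between calls.

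The hard instances have the form (1) on a series-parallel graph. They use two capacities and one positive requirement value. Their unit gap is at most 2, and for $h=1$ there is no gap at all.

Finally, we give succinct descriptions of such instances from which separation and unit-capacity rounding can be carried out in polynomial time. Unless NP = RP, no polynomial-time algorithm that reads the description achieves cost ratio $\lambda$ and relaxation $\mu$ with $\lambda\mu\le n^{1-\varepsilon}$ (Theorem 5.1).

**Significance of the contribution.** The obstacle noticed in [12] is not peculiar to its decomposition. It applies to every method that relies only on separation and on unit-capacity versions. For such a method, constant relaxation forces a nearly linear cost ratio, and a polylogarithmic cost ratio forces nearly linear relaxation. This happens already with two column values. An integrality gap cannot establish such a statement, since an instance with a large gap may be easy to solve.

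**Techniques.** We start from the graph in the gap example of [3] and drop a hidden family of cuts, which creates a cheap solution. Hiding a solution from an oracle is a standard method; see, e.g., Svitkina and Fleischer [15]. The difficulty here is that dropping cuts can destroy the unit gap. We choose the cuts so that the remaining ones satisfy an exact min-max relation, and we round with its help. The resulting set systems are cuboids in the sense of Abdi, Cornuéjols, Guričanová and Lee [1].

To remove the oracles we follow the idea of Dobzinski and Vondrák [6], who replace a hidden set by a list-decodable encoding of a unique satisfying assignment. Our sets must be very sparse, so we encode with an extractor, in the spirit of Ta-Shma and Zuckerman [16].

Section 2 fixes the model and Section 3 gives the algorithm. Sections 4 and 5 prove the two lower bounds. Section 6 discusses their scope.

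## 2 Preliminaries

Logarithms are binary. We write $[L]=\{1,\dots,L\}$, $a^+=\max\{a,0\}$ and $\langle a\rangle=a-\lfloor a\rfloor$.

In the *oracle model* the algorithm knows $\rho,c,d$ and, for program (1), the graph. It can make three kinds of queries.

- **Value.** Given $S$, return $f(S)$.
- **Separation.** Given $z\ge0$, return a row that minimizes $(Pz)_i/b_i$.
- **Unit capacity.** Given $h,c',d'$, return an optimal integral solution of that unit-capacity version, or report infeasibility.

When several answers are correct, the oracle may return any of them.

We use two standard facts. First, the incidence matrix of the union of two laminar families is totally unimodular [14]. Second, polynomial-time separation for a rational polytope lets us optimize over it, and express any of its points as a convex combination of vertices, in polynomial time [9].

Section 5 also needs the following results.

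**Theorem 2.1** *[10] There is an absolute integer constant $\kappa$ such that for all integers $k\ge2\ell\ge2$ there is a map $\mathrm{Ext}:\{0,1\}^k\times[D]\to\{0,1\}^\ell$, with $D\le k^\kappa$ and computable in time polynomial in $k$, that has the following property. If $y$ is uniform on a set of at least $2^{2\ell}$ strings and $r$ is independent and uniform on $[D]$, then $\mathrm{Ext}(y,r)$ is within total variation distance $1/4$ of uniform.*

**Theorem 2.2** *[17] If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every CNF formula that has exactly one, then NP = RP.*

## 3 The algorithm for implicit CCIPs

We measure all supplies in one common unit $1/h$. The unit is fine enough that the relaxed multiplicities make up for what is lost in rounding down.

ALGORITHM COMMON_UNIT$(\mathcal P,\mu)$

*Step 1.* Set $h=\lceil2n/\mu\rceil+1$, $d'_j=\lfloor h\mu\rho_jd_j\rfloor$ and $c'_j=c_j\lceil1/(h\rho_j)\rceil$.

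*Step 2.* Obtain an integral solution $z$ of the unit-capacity version $(h,c',d')$.

*Step 3.* Output $x_j=\lceil z_j/(h\rho_j)\rceil$ for $j\in[n]$.

**Theorem 3.1** *Let $\mathcal P$ be a feasible CCIP and $\mu\ge2$ an integer. If Step 2 returns a solution of cost at most $\gamma$ times the fractional optimum of that version, then $x$ is a $\mu$-relaxed solution of cost at most $\gamma(4n/\mu+6)y_*$.*

*Proof.* Let $x^*$ be an optimal fractional solution of $\mathcal P$. Put $\bar z_j=\min\{d'_j,2h\rho_jx^*_j\}$ and $a_j=h\mu\rho_jd_j$. Since $\mu\ge2$,
$$2h\rho_jx_j^*-\bar z_j\le\big(2a_j/\mu-\lfloor a_j\rfloor\big)^+\le2/\mu .$$
Hence $(P\bar z)_i\ge2hb_i-2n/\mu\ge hb_i+1$, and $\bar z$ is fractionally feasible in Step 2. Its cost is
$$c'^T\bar z\le\sum_j2c_j(h\rho_j+1)x^*_j\le2(h+1)y_*\le(4n/\mu+6)y_*.$$

Because $z$ is integral, $c^Tx\le c'^Tz$. We also have $Ax\ge Pz/h\ge b$. Finally $z_j/(h\rho_j)\le\mu d_j$, and $\mu d_j$ is an integer, so $x\le\mu d$. ∎

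## 4 A Lower Bound

Let $L>R\ge1$ be integers. The graph has vertex set $\{s,t\}\cup[L]$ and $n=2L$ edges. For each $j\in[L]$ it contains

- a *thin* edge $e_j=sj$ of capacity 1 and cost 0;
- a *thick* edge $g_j=jt$ of capacity $R$ and cost 1.

The cuts that separate $s$ from $t$ are
$$K(J)=\delta(\{t\}\cup J)=\{e_j:j\in J\}\cup\{g_j:j\notin J\},\qquad J\subseteq[L].$$

A *key* is a list $Q=(Q_0,Q_1,\dots,Q_R)$ of pairwise disjoint nonempty subsets of $[L]$. It *waives* the cut $K(J)$ if
$$Q_0\subseteq J\quad\text{and}\quad Q_i\cap J=\emptyset\ \text{ for some } i\ge1 .$$
The other cuts $K(J)$ are *active*. In the instance $I_Q$, both sides of each active cut have requirement $R$, and all other sets have requirement 0. In the instance $I_\emptyset$, every cut $K(J)$ is active.

After division by $R$, these instances are CCIPs with $b=\mathbf 1$, $d=\mathbf 1$ and column values $1/R$ and 1. A unit-capacity version asks for weight at least $h$ across every active cut.

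**Lemma 4.1** *(a) The instance $I_Q$ has $\mathrm{OPT}\le|Q_0|$.*

*(b) Let $x$ be an integer vector with $0\le x\le\mu\mathbf 1$ and cost less than $R/\mu$. Put $J(x)=\{j:x(g_j)>0\}$. Then $x$ supplies capacity less than $R$ across $K(J(x))$.*

*Proof.* For (a), buy all thin edges and the thick edges indexed by $Q_0$. Let $K(J)$ be active. If $Q_0\not\subseteq J$, the cut contains a purchased thick edge. Otherwise $J$ meets each of $Q_1,\dots,Q_R$, and the cut contains at least $R$ thin edges.

For (b), only thin edges contribute to the cut. They supply at most $\mu|J(x)|\le\mu c^Tx<R$. ∎

We next show that waiving these cuts keeps the unit gap small. Define two kinds of edge sets, called *routes*:

- the *short route* $\{e_j,g_j\}$, for $j\in[L]$;
- the *long route* $\{g_j:j\in Q_0\}\cup\{e_j:j\in Q_i\}$, for $i\in[R]$.

A long route is not a path. Nevertheless, by the definition of a waived cut, every route meets every active cut.

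Give short route $j$ a weight $w_j\ge0$ and long route $i$ a weight $v_i\ge0$, and abbreviate $v_0=\sum_{i\ge1}v_i$. The *value* of $(w,v)$ is $\sum_jw_j+v_0$. The *load* of an edge is the total weight of the routes containing it. Thus for $j\in Q_i$, $0\le i\le R$, one edge of $\{e_j,g_j\}$ has load $w_j+v_i$ and the other has load $w_j$. If $j$ lies in no $Q_i$, both have load $w_j$. The total load on any active cut is at least the value.

**Lemma 4.2** *Given $Q$ and edge weights $z\ge0$, one can find in polynomial time an active cut of minimum weight. One can also find route weights whose value equals that minimum and whose load is at most $z$.*

*Proof.* Put $w_j=\min\{z(e_j),z(g_j)\}$, and obtain $z'$ by subtracting $w_j$ from both $z(e_j)$ and $z(g_j)$. Then $z(K(J))=\sum_jw_j+z'(K(J))$. For each $j$, at least one of $z'(e_j),z'(g_j)$ is zero.

The cut $K(J)$ is active exactly when $J$ omits an element of $Q_0$ or meets all of $Q_1,\dots,Q_R$. An index that is not used to meet this condition can be placed on a side where it contributes zero to $z'$. The sets $Q_i$ are disjoint, so the minimum of $z'(K(J))$ over active cuts is
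$$\theta=\min\Big\{\min_{j\in Q_0}z'(g_j),\ \ \sum_{i=1}^R\min_{j\in Q_i}z'(e_j)\Big\}.$$
A minimizing cut is read off from this formula. Choose $0\le v_i\le\min_{j\in Q_i}z'(e_j)$ for $i\ge1$, with sum $\theta$. Then $(w,v)$ has the required value and load. ∎

To round the route weights we must respect the multiplicities. Rounding up both $w_j$ and $v_i$ may overload the edge that the two routes share. We repair this by exchanging a long route for a short one.

**Lemma 4.3** *The instances $I_\emptyset$ and $I_Q$ have unit gap at most 2. There is no gap for $I_\emptyset$, and none for $I_Q$ when $h=1$. Given the key, solutions with these guarantees can be found in polynomial time.*

*Proof.* For $I_\emptyset$ the covering constraints amount to $\sum_j\min\{z(e_j),z(g_j)\}\ge h$. Filling the short routes in order of cost gives an integral optimum.

Now let $z$ be an optimal fractional solution of a unit-capacity version $(h,c',d')$ of $I_Q$. Lemma 4.2 gives $(w,v)$ of value at least $h$. Define the cost of a route as the sum of $c'$ over its edges. The weighted cost of the routes is then at most $c'^Tz$. If $h=1$, the cheapest route of positive weight is a feasible solution of cost at most $c'^Tz$.

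For general $h$, define for $0\le i\le R$
$$F_i=\{j\in Q_i:\ 0<\langle w_j\rangle\le1-\langle v_i\rangle\},\qquad \nu_i=\langle v_i\rangle+\sum_{j\in F_i}\langle w_j\rangle .$$
Every nonempty $F\subseteq F_i$ satisfies
$$\langle v_i\rangle+\sum_{j\in F}\langle w_j\rangle\le|F|.\tag{2}$$

Consider two families of subsets of the variables $w_1,\dots,w_L,v_1,\dots,v_R$.

- The first contains all singletons, the set of all variables, and $\{v_i\}\cup\{w_j:j\in F_i\}$ for each $i\ge1$.
- The second contains $\{v_1,\dots,v_R\}$ and $\{v_1,\dots,v_R\}\cup\{w_j:j\in F_0\}$.

Both families are laminar. By total unimodularity there is a random integer vector $(W,V)$ with mean $(w,v)$ in which the sum over each listed set is the floor or the ceiling of its mean. In particular its value is at least $h$. We let $V_0$ denote $\sum_{i\ge1}V_i$ throughout. For this initial vector put
$$S_i=\sum_{j\in F_i}(W_j-\lfloor w_j\rfloor),\qquad N_i=S_i+V_i-\lfloor v_i\rfloor .$$
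Then $N_i\in\{\lfloor\nu_i\rfloor,\lceil\nu_i\rceil\}$ and $\mathbb E N_i=\nu_i$.

Modify $(W,V)$ by performing two steps for $i=0,1,\dots,R$ in turn.

*Step 1.* If $S_i\ge1$ and currently $V_i>\lfloor v_i\rfloor$, decrease $V_i$ by one and set $M_i=S_i+1$. For $i=0$ this means decreasing any positive one among $V_1,\dots,V_R$. Otherwise set $M_i=S_i$.

*Step 2.* Set $W_j=\lfloor w_j\rfloor+1$ for the $M_i$ cheapest short routes in $F_i$, and $W_j=\lfloor w_j\rfloor$ for the rest of $F_i$.

No $V_i$ ever increases, so
$$M_i\le N_i\qquad\text{and}\qquad M_i\le2S_i.\tag{3}$$
If $F_i$ is nonempty, then $N_i\le|F_i|$ by (2). If it is empty, then $M_i=0$. Step 2 is therefore always possible. The two steps together preserve the value, so the final load covers every active cut $h$ times.

**Claim 4.1** *The final load is at most $d'$.*

*Proof of claim.* We always have $W_j\le\lceil w_j\rceil$ and $V_i\le\lceil v_i\rceil$. Since $\lceil z\rceil\le d'$, it suffices to show that $W_j+V_i\le\lceil w_j+v_i\rceil$ for $j\in Q_i$. This is immediate unless both $W_j>\lfloor w_j\rfloor$ and $V_i>\lfloor v_i\rfloor$.

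After round $i$, either $M_i=0$ or $V_i\le\lfloor v_i\rfloor$. So in the remaining case $j\notin F_i$. As $\langle w_j\rangle>0$, this gives $\langle w_j\rangle+\langle v_i\rangle>1$, and the inequality holds again. ∎

**Claim 4.2** *The expected cost of the final load is at most $2c'^Tz$.*

*Proof of claim.* The expected cost of the long routes is at most their fractional cost. The same holds for the integer parts $\lfloor w_j\rfloor$ and for the short routes outside $\bigcup_iF_i$.

Fix $i$. Renumber $F_i$ as $1,\dots,p$ so that its route costs satisfy $C_1\le\dots\le C_p$, and put $C_0=0$. We must compare
$$\sum_{j\le M_i}C_j=\sum_{r=1}^p(C_r-C_{r-1})(M_i-r+1)^+$$
with
$$\sum_{j=1}^pC_j\langle w_j\rangle=\sum_{r=1}^p(C_r-C_{r-1})\sum_{j=r}^p\langle w_j\rangle .$$

For $r=1$, inequality (3) gives $\mathbb EM_i\le2\mathbb ES_i=2\sum_{j=1}^p\langle w_j\rangle$. For $r\ge2$,
$$\mathbb E(M_i-r+1)^+\le\mathbb E(N_i-r+1)^+=(\nu_i-r+1)^+\le\sum_{j=r}^p\langle w_j\rangle .$$
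The equality holds because $N_i$ is the floor or the ceiling of its mean. The last inequality is (2) with $F=\{1,\dots,r-1\}$. Summing over $r$ and $i$ proves the claim. ∎

The distribution of $(W,V)$ can be computed as a convex combination of polynomially many integer vectors. We modify each of them and return the cheapest resulting load. ∎

The remaining ingredient is that a waived cut is hard to name without knowing the key.

**Lemma 4.4** *Let $(R+1)T\le L$, and choose $Q$ uniformly among the keys whose sets all have size $T$. Any fixed cut $K(J)$ is waived with probability at most $R2^{-T}$.*

*Proof.* Each $Q_i$ is a uniform $T$-subset of $[L]$. It lies inside a fixed set of size at most $L/2$ with probability at most $2^{-T}$. If $|J|\le L/2$, apply this to the event $Q_0\subseteq J$. Otherwise apply it to the $R$ events $Q_i\subseteq[L]\setminus J$. ∎

We can now prove the main result.

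**Theorem 4.1** *Let $n\ge2$ be even, and let $q\ge n$ and $\mu\ge1$ satisfy $n\ge100\mu\log^2q$. Consider any randomized algorithm that makes at most $q$ queries in the oracle model. There is an instance $I_Q$ with $n$ edges and unit gap at most 2 on which it has probability at most $1/q$ of producing a $\mu$-relaxed solution of cost less than*
$$\frac{n}{100\,\mu\log^2q}\cdot\mathrm{OPT}.$$

*Proof.* Put $L=n/2$, $T=\lceil4\log q\rceil$ and $R=\lfloor L/T\rfloor-1$. Then $T\le5\log q$ and $L\ge4T$, so $R\ge L/(2T)$. Choose the key as in Lemma 4.4. Lemma 4.1(a) gives $\mathrm{OPT}\le T$, and
$$\frac{R}{\mu T}\ge\frac{n}{4\mu T^2}\ge\frac{n}{100\mu\log^2q}.$$
It is therefore enough to bound the probability of a $\mu$-relaxed solution of cost less than $R/\mu$.

Fix a correct answer on $I_\emptyset$ to every possible query. On $I_Q$, let the oracle give that same answer whenever it is correct.

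**Claim 4.3** *For each query there is a set of at most $n+1$ cuts, independent of $Q$, such that the fixed answer is correct for $I_Q$ if none of these cuts is waived.*

*Proof of claim.* For a value query take the queried cut, if it separates $s$ from $t$. For a separation query take the returned cut.

Consider a unit-capacity query. If it is infeasible on $I_\emptyset$, take a cut violated by $d'$. Otherwise, by Lemma 4.3, the answer is also optimal for the linear relaxation on $I_\emptyset$. Take the cuts in an optimal basis of this linear program; there are at most $n$ of them. Together with the bounds on the variables, they certify that no cheaper fractional solution exists. If they remain active, the certificate is valid for $I_Q$. The answer is feasible for $I_Q$, so it is optimal there as well. ∎

Fix the random bits of the algorithm and run it on $I_\emptyset$. Collect the cuts that Claim 4.3 assigns to its queries, together with the cut $K(J(x))$ for its output $x$. This gives at most $q(n+1)+1\le2q^2$ cuts, chosen independently of $Q$. Since $R\le q/2$, Lemma 4.4 bounds the probability that any of them is waived by
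$$2q^2R\,2^{-T}\le1/q .$$

If none is waived, the algorithm receives the same answers on $I_Q$ and outputs the same $x$. By Lemma 4.1(b), this vector is not a $\mu$-relaxed solution of cost less than $R/\mu$. Averaging over the random bits and the key yields one key for which the stated bound holds. ∎

The proof also applies if each edge is paid for only once, however many copies are used, because Lemma 4.1(b) depends only on $|J(x)|$. It also permits an oracle that optimizes over the knapsack-cover relaxation of [2]. Each inequality of that relaxation comes from one cut, so Claim 4.3 extends to such queries.

## 5 A Lower Bound without Oracles

We now derive the key from the satisfying assignment of a formula, in such a way that every waived cut reveals the assignment.

Fix a rational $0<\varepsilon<1$. For a formula with $k$ variables put $T=k^{\kappa+1}$, with $\kappa$ as in Theorem 2.1. Let $L=2^\ell$ be the least power of two with $L^\varepsilon>4T^3$, and put $R=\lceil L/T^2\rceil-1$. Then $L$ is polynomial in $k$, and
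$$L/(2T^2)\le R<L/T^2.$$
By adding variables fixed by unit clauses, we may assume that $k\ge2\ell$. We identify $[L]$ and $\{0,1\}^\ell$ with the cyclic group $\mathbb Z_L$.

**Lemma 5.1** *There is a polynomial-time map from strings $a\in\{0,1\}^k$ to nonempty sets $\Gamma(a)\subseteq\mathbb Z_L$ of size at most $T$ with the following property. Given $U\subseteq\mathbb Z_L$ with $|U|\le L/2$, all strings $a$ with $\Gamma(a)\subseteq U$ can be listed in polynomial time.*

*Proof.* Let $H(y)=\{\mathrm{Ext}(y,r):r\in[D]\}$, and define
$$\Gamma(a)=\bigcup_{i=1}^kH(a_1\cdots a_i0^{k-i}).$$

Fewer than $L^2$ strings $y$ satisfy $H(y)\subseteq U$. Otherwise Theorem 2.1 would apply to the uniform distribution on these strings. The output would always lie in $U$, and so would be at distance at least $1/2$ from uniform.

Build the strings $a$ one bit at a time. At length $i$, extend each surviving prefix in both ways, and keep an extension $p$ if $H(p0^{k-i})\subseteq U$. Fewer than $L^2$ prefixes survive at each length. Those of length $k$ are exactly the required strings. ∎

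For a string $a$, define a key $Q(a)$ as follows. Let $Q_0=\Gamma(a)$. For $i=1,\dots,R$, let $Q_i=\Gamma(a)+\sigma_i$, where $\sigma_i$ is the least shift that makes this set disjoint from the earlier ones. Each earlier set excludes at most $T^2$ shifts and $RT^2<L$, so the shift exists.

Let $\varphi$ be a CNF formula with at most one satisfying assignment. It describes the instance $I(\varphi)$, which is $I_{Q(a)}$ if $a$ satisfies $\varphi$, and $I_\emptyset$ if $\varphi$ is unsatisfiable.

ALGORITHM RECOVER$(\varphi,J)$

*Step 1.* Let $U=J$ if $|J|\le L/2$, and $U=\mathbb Z_L\setminus J$ otherwise.

*Step 2.* For every $\sigma\in\mathbb Z_L$, list the strings $a$ with $\Gamma(a)\subseteq U-\sigma$.

*Step 3.* If a listed string satisfies $\varphi$, return it. Otherwise report failure.

The algorithm runs in polynomial time by Lemma 5.1. If $K(J)$ is waived in $I(\varphi)$, then both $J$ and its complement contain a translate of $\Gamma(a)$, where $a$ is the satisfying assignment. Hence RECOVER succeeds on every waived cut.

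**Lemma 5.2** *Given a formula $\varphi$ with at most one satisfying assignment, one can answer value and separation queries for $I(\varphi)$ in deterministic polynomial time. One can also solve each feasible unit-capacity version in such time within twice its fractional optimum, and exactly when $h=1$.*

*Proof.* Once a call to RECOVER succeeds, we know the key, and Lemmas 4.2 and 4.3 handle all these tasks. If a call fails, its cut is active. This answers value queries.

For a separation query, find a minimum-weight cut among all the $K(J)$ and call RECOVER on it. Either this cut is active and is a correct answer, or we learn the key.

Using separation, compute an optimal fractional solution $z$ of a given unit-capacity version. If $z$ is feasible for the corresponding version of $I_\emptyset$, the integral optimum of the latter costs no more than $z$. It is feasible for $I(\varphi)$, and we return it. Otherwise a minimum cut for $z$ has weight less than $h$. That cut must be waived, so RECOVER finds the key. ∎

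**Theorem 5.1** *Fix a rational $0<\varepsilon<1$, and let $\lambda=\lambda(n)\ge1$ and $\mu=\mu(n)\ge1$ satisfy $\lambda\mu\le n^{1-\varepsilon}$. Suppose a randomized polynomial-time algorithm, given any $\varphi$ with at most one satisfying assignment, finds with probability at least $1/2$ a $\mu$-relaxed solution of $I(\varphi)$ of cost at most $\lambda\cdot\mathrm{OPT}$. Then NP = RP.*

*Proof.* Let $\varphi$ have exactly one satisfying assignment. By Lemma 4.1(a), $\mathrm{OPT}\le T$. A successful output $x$ therefore satisfies
$$\mu c^Tx\le n^{1-\varepsilon}T\le2L^{1-\varepsilon}T<\frac{L}{2T^2}\le R .$$
By Lemma 4.1(b), $x$ supplies less than $R$ across $K(J(x))$. Since $x$ covers all active cuts, this cut is waived. So RECOVER$(\varphi,J(x))$ returns the satisfying assignment, and Theorem 2.2 applies. ∎

## 6 Discussion

Grouping-and-scaling reads the demands of its subproblems from a fractional solution. With a subroutine for all such demands, column values cost only a constant factor [12, 4]. With a subroutine for multiples of the original demands, the loss can be nearly $n/\mu$, and no other use of the subroutine avoids it.

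Our lower bounds concern program (1) with a general requirement function. The functions we use are not weakly supermodular when $|Q_0|\ge2$. To see this, split $Q_0$ into nonempty parts $J_1$ and $J_2$. The sets $\{t\}\cup J_1$ and $\{t\}\cup J_2$ both have requirement $R$, while their union and their two differences have requirement 0. We therefore prove no hardness for the capacitated generalized Steiner network problem itself. Our results show that an approach to it must use more about the requirements than efficient separation and the factor-2 guarantee for unit-capacity versions.

Two questions remain in our model. The first is to close the $\log^2n$ gap between Theorems 3.1 and 4.1. The second is whether a near-linear lower bound persists when the unit-capacity relaxations are integral for every $h$.
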